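\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Seg}{\mathrm{Seg}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{A Tight Conditional Lower Bound\\ for Least-Squares Segmentation with $k$ Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How long does it take to fit a function with $k$ constant pieces to $n$ numbers by least squares? Dynamic programming does it in $\cO(kn^2)$ operations, and to our knowledge no super-linear lower bound was known. We prove that for every $\alpha\in(0,1]$ and $k$ of order $n^\alpha$, no algorithm runs in time $\cO((nk)^{1-\varepsilon})$ with $\varepsilon>0$, unless the Strong Exponential Time Hypothesis fails. Whereas hardness results for empirical risk minimization usually need a growing dimension, this one holds for \emph{a single, equally spaced, unweighted series} of $\cO(\log n)$-bit integers. It extends to the binomial and Poisson likelihoods. The proof perturbs a linear trend so that its optimal change-points form an arithmetic progression, which encodes a satisfying assignment. An algorithm using $\cO(nk\log^2 n)$ operations shows that the exponent is the right one for every $\alpha$.
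\end{abstract}

\noindent\textbf{Keywords:} Segmented Regression; Change-Point Estimation; Empirical Risk Minimization; Fine-Grained Complexity.

\section{Introduction}

Segmentation is a classical regression problem, in which a learner receives ordered observations $y_1,\dots,y_n$ and an integer $k$, and looks for the function with $k$ constant pieces that has the smallest squared error \citep{Fisher58,Bellman61}. This function is the empirical risk minimizer among regression trees with $k$ leaves on one feature. It gives the maximum likelihood estimator of $k-1$ change-points in the mean of a Gaussian sequence. It is used in sequence analysis \citep{Auger89}, in econometrics \citep{Bai03}, and in databases, where it is called the V-optimal histogram \citep{Jagadish98}.

Bellman's dynamic program computes this fit in $\cO(kn^2)$ operations, which is too slow for long series. Two lines of work have addressed this cost. One keeps the exact optimum and \emph{prunes} the dynamic program, with large gains on typical data but the same worst case \citep{Rigaill15,Maidstone17}. The other obtains worst-case guarantees by \emph{giving up exactness} \citep{Guha06,Acharya16}. Neither tells us whether the exact fit could be computed in nearly linear time. There are reasons to hope that it could. The data are scalar, the cost of a segment is a simple function of two prefix sums, and for monotone data $\cO(n\log n)$ operations suffice whatever $k$ is \citep{Chi26}.

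We show that, under the Strong Exponential Time Hypothesis (SETH), the problem takes time $(nk)^{1\pm o(1)}$ in every polynomial regime of $k$. In particular, fitting $n/2$ pieces takes essentially quadratic time. No running time of the form $n\polylog(n)+\mathrm{poly}(k)$ is possible either, although approximation schemes do achieve this form.

Our main contribution is the lower bound (Corollary~\ref{cor:seth}). It comes from an unconditional reduction (Theorem~\ref{thm:main}), which shows that a segmentation algorithm can search for arithmetic progressions. We add two complements: (1) the same lower bound for other likelihoods (Corollary~\ref{cor:bregman}), and (2) an algorithm showing that the bound is tight for least squares (Theorem~\ref{thm:upper}).

\paragraph{Outline} Section~\ref{sec:setup} defines the problem and discusses earlier results. Section~\ref{sec:prog} introduces an intermediate problem about progressions, and Section~\ref{sec:ramp} turns it into a data set. The lower bounds are stated and proved in Section~\ref{sec:analysis}, and Section~\ref{sec:algo} gives the matching algorithm. Supporting lemmas are proved in the appendix.

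\section{Setup and Related Work}\label{sec:setup}

A \emph{$k$-segmentation} of $y\in\mathbb{R}^n$ is a sequence of integers $\tau=(0=\tau_0<\tau_1<\dots<\tau_k=n)$, called cuts. The segment $(s,t]$ consists of the indices $s+1,\dots,t$. With $S_t:=y_1+\dots+y_t$, the squared error of the best constant on this segment is
\[
C(s,t):=\sum_{i=s+1}^t y_i^2-\frac{(S_t-S_s)^2}{t-s}.
\]
The cost of $\tau$ is $C_y(\tau):=\sum_{j=1}^kC(\tau_{j-1},\tau_j)$, and $\OPT_k(y)$ is the smallest cost of a $k$-segmentation. Adding a cut never increases the cost, so allowing \emph{at most} $k$ segments gives the same optimum. Throughout, $\|\cdot\|$ is the Euclidean norm.

Running times refer to a random access machine with words of $\cO(\log n)$ bits. Our lower bounds allow randomized algorithms that err with probability at most $1/3$. They apply to the following task, which every exact algorithm solves.

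\begin{definition}\label{def:seg}
For $\alpha\in(0,1]$, the input of $\Seg(\alpha)$ is a sequence of $n$ integers with $|y_t|\le n^6$. With $k=\lceil n^\alpha/2\rceil$, the goal is to return a $k$-segmentation of cost at most $(1+n^{-5})\OPT_k(y)$.
\end{definition}

\subsection{Algorithms for Segmentation}

\paragraph{Exact Methods} \citet{Rigaill15} views the cost of each candidate cut as a function of the level of the last segment, and discards candidates that are optimal for no level. The worst case remains $\cO(kn^2)$. A related problem charges a fixed penalty per segment instead of prescribing their number \citep{Jackson05,Killick12,Maidstone17}. For that problem, \citet{Runge25} exhibit sequences on which no candidate can be pruned. When $y$ is monotone, segmentation is one-dimensional $k$-means and the costs $C(s,t)$ satisfy the Monge inequality. This leads to running times of $\cO(nk)$ \citep{Wu91} and $\cO(n\log n)$ \citep{Chi26}. General sequences violate that inequality.

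\paragraph{Approximate Methods} A $k$-segmentation within a factor $1+\eta$ of the optimum can be found in time $\cO(n)+\mathrm{poly}(k,\log n,1/\eta)$ \citep{Guha06}. \citet{Lokshtanov21} give an approximation scheme for penalized piecewise polynomial regression. \citet{Acharya16} study nearly linear time estimators through their statistical error. Our results are compatible with all of these, since they concern a polynomially small $\eta$.

\subsection{A Fine-Grained View on Empirical Risk Minimization}

\citet{Backurs17erm} derive quadratic lower bounds from SETH for solving kernel methods to high accuracy. \citet{Kunnemann17} do so for several dynamic programs on a line. In these SETH-based results, each input item is a vector whose dimension grows with $n$.

Closer to our setting are problems with a cardinality constraint. Projection on tree-sparse vectors is at least as hard as $(\min,+)$-convolution \citep{Backurs17tree,Cygan19}. \citet{Kociumaka23} reduce $(\min,+)$ problems to shortest paths with a bounded number of edges. We borrow from them the idea of storing an index in the number of edges that a path has used. Segmentation is such a path problem, but its hardness does not follow from theirs. Their reductions choose the graph and its weights freely. Here all $\binom{n+1}{2}$ edges are present, and $n$ numbers determine all the weights.

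\section{The Progression Problem}\label{sec:prog}

\subsection{Presentation of the problem}

Our intermediate problem asks for an arithmetic progression whose terms lie in prescribed sets. It is a variant of the search for cadences in a string \citep{Amir17}.

\begin{definition}\label{def:prog}
A \emph{progression instance} consists of integers $D\ge2$, $R\ge1$, $V\ge DR$ and sets $A_0,\dots,A_D\subseteq\{0,\dots,V-1\}$, given as bit arrays. A \emph{solution} is a pair of integers $(v,r)$ with $0\le r<R$ such that $v+ir\in A_i$ for all $i\in\{0,\dots,D\}$.
\end{definition}

There are $VR$ candidate pairs. In our application $D$ is a very small power of $V$, so the instance has size close to $V$.

\subsection{Encoding constraints in a progression}

For constants $P\ge q\ge1$, an instance of $\CSP(P,q)$ has $P$ variables with values in $\{0,\dots,N-1\}$ and, for each set of $q$ variables, a table of their allowed joint values. Exhaustive search decides satisfiability in time $\cO(N^P)$.

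\begin{lemma}\label{lem:csp}
Let $P=P_1+P_2$ with integers $0\le P_2\le P_1$. An instance of $\CSP(P,q)$ can be transformed, in time $\cO(DV)$, into a progression instance that has a solution if and only if the former is satisfiable, and for which
\[
D=\cO(N^q),\qquad R=\cO(N^{P_2}),\qquad V=\cO(N^{P_1+q}).
\]
The hidden constants depend only on $P$ and $q$.
\end{lemma}

The proof is in Appendix~\ref{app:csp}. As in \citet{Stockmeyer73}, each variable is a residue modulo its own prime. We read $P_1$ variables from $v$ and the others from $v+r$. The point is that any $q$ variables can then be read from the \emph{single} term $v+ir$, for a suitable $i=\cO(N^q)$.

\section{The Perturbed Ramp}\label{sec:ramp}

On the ramp $y_t=2t-1$, a segment of length $\ell$ costs $(\ell^3-\ell)/3$ wherever it is placed. This is convex in $\ell$. Hence $D$ segments between two given cuts $t_0$ and $t_D$ are cheapest when the cuts form an arithmetic progression. Small bumps in the data can then penalize the positions that do not correspond to an element of $A_i$.

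The difficulty is to give all candidate progressions the same cost. Their cost is a non-linear function of $t_D-t_0$, so no local modification around $t_0$ or $t_D$ cancels it. We use the constraint on the number of segments to link these two distant places. Near each of them the data oscillate, with an amplitude for which isolating one observation is worth about as much as one cut on the ramp. A good segmentation then has a run of singletons that ends at $t_0$, and another that starts at $t_D$. Their total length is fixed, and the second run is made to end on a coarse grid. The starting point of the first run therefore reveals $t_D-t_0$, and we refund the cost of the progression there.

\subsection{Reduced costs}

For a target length $L$, define
\[
\varphi(\ell):=\frac{\ell^3}{3}-L^2\ell+\frac{2L^3}{3}=\frac{(\ell-L)^2(\ell+2L)}{3}.
\]
This function is convex on $[0,\infty)$ and decreasing on $[0,L]$. Moreover,
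\begin{equation}\label{eq:phi}
\varphi(\ell)\ge\tfrac23L(\ell-L)^2\ \text{ for }\ell\ge0,\qquad
\varphi(\ell)\le\tfrac43L(\ell-L)^2\ \text{ for }0\le\ell\le2L.
\end{equation}
We describe a perturbation of the ramp by its effect $Z_t$ on the prefix sums. The next identity is proved in Appendix~\ref{app:reduced}.

\begin{proposition}\label{prop:reduced}
Let $Z_0,\dots,Z_n$ be real numbers with $Z_0=Z_n=0$, and let $y_t=2t-1+Z_t-Z_{t-1}$. Define the \emph{reduced cost} of a segment $(s,t]$ of length $\ell=t-s$ as
\begin{equation}\label{eq:rho}
\rho(s,t):=\varphi(\ell)+2\ell(Z_s+Z_t)-\frac{(Z_t-Z_s)^2}{\ell},
\end{equation}
and let $\rho(\tau)$ be the sum of the reduced costs of the segments of $\tau$. Every $k$-segmentation satisfies
\[
C_y(\tau)=\|y\|^2+\kappa+\rho(\tau),\qquad\text{where }\ \kappa:=nL^2-\tfrac43n^3-\tfrac23kL^3 .
\]
\end{proposition}

\subsection{The construction}\label{sec:construction}

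Fix a progression instance and set
\begin{gather*}
K=32DR,\qquad W=80V,\qquad L=20DW,\qquad B=16LW^2,\\
n=(D+2)L,\qquad k=D+10+2K.
\end{gather*}
The integers $K$, $W$ and $L$ are multiples of $8$. We have $K\le32V$, $L\ge40W$ and $L\ge6400$. The set $A_i$ is represented by the positions
\[
T_i:=\{(i+1)L+8a:\ a\in A_i\},\qquad i=0,\dots,D.
\]

\paragraph{Zones and ports} The two \emph{zones} are the integer intervals
\[
\Omega_1=[L-W,\ L+W],\qquad \Omega_2=[(D+1)L-W,\ (D+1)L+W].
\]
They contain $T_0$ and $T_D$ respectively, and meet no other $T_i$. Each zone has \emph{entries} and \emph{exits}, together called \emph{ports}.
\begin{itemize}
\item An entry of $\Omega_1$ is a point $e\in\Omega_1$ such that $e\equiv L-4-8Dr\pmod K$ for some $r\in\{0,\dots,R-1\}$. This $r$ is unique and is denoted by $r(e)$. The exits of $\Omega_1$ are the points of $T_0$.
\item The entries of $\Omega_2$ are the points of $T_D$. An exit of $\Omega_2$ is a point $f\in\Omega_2$ such that $f\equiv(D+1)L+4\pmod K$.
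\end{itemize}
The points of $T_0\cup T_D$ are congruent to $0$ modulo $8$, and the other ports are congruent to $4$. So no point is both an entry and an exit, and every port is a multiple of $4$.

\paragraph{The potential} On the ports, define
\begin{align*}
\psi(e)&=B+\varphi(e)+D\varphi(L+8r(e))&&\text{for an entry $e$ of }\Omega_1,&\psi(t)&=-B&&\text{for }t\in T_0,\\
\psi(f)&=-B-\varphi(n-f)&&\text{for an exit $f$ of }\Omega_2,&\psi(t)&=B&&\text{for }t\in T_D.
\end{align*}
Set $\psi=0$ at all other even points of the zones. At an odd point $t$ of a zone, set
\[
\psi(t)=\frac{\psi(t-1)+\psi(t+1)}2,\qquad w_t=\frac{\psi(t+1)-\psi(t-1)}2 .
\]
By \eqref{eq:phi}, both $\varphi(e)$ and $\varphi(n-f)$ are at most $\frac43LW^2$, and $D\varphi(L+8r(e))\le\frac43L\cdot64V^2=LW^2/75$. An odd point has at most one neighbor that is a port. Therefore
\begin{equation}\label{eq:psi}
|\psi|\le18LW^2\ \text{ at ports},\qquad|\psi|\le9LW^2\ \text{ elsewhere},\qquad|w_t|\le9LW^2 .
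\end{equation}

\paragraph{The data} We take $y_t=2t-1+Z_t-Z_{t-1}$, where
\[
Z_t=\begin{cases}
1+\sqrt{1+\varphi(1)-w_t}&\text{if $t$ is an odd point of a zone,}\\
0&\text{if $t$ is an even point of a zone, or }t\in\{0,n\}\cup T_1\cup\dots\cup T_{D-1},\\
1&\text{otherwise.}
\end{cases}
\]
We have $0.66L^3\le1+\varphi(1)\le\frac23L^3$ and $|w_t|\le9L^3/1600$. Thus the square root is well defined, and
\begin{equation}\label{eq:Z}
Z_t\ge0\quad\text{and}\quad Z_t^2\le0.7L^3\qquad\text{for all }t.
\end{equation}

\section{Complexity Analysis}\label{sec:analysis}

\subsection{Lower Bounds}

We use the standard hypothesis of \citet{Impagliazzo01}, in its version for randomized algorithms.

\begin{assumption}[SETH]\label{ass:seth}
For every $\delta>0$ there is an integer $q$ such that satisfiability of $q$-CNF formulas with $\nu$ variables cannot be decided in time $\cO(2^{(1-\delta)\nu})$.
\end{assumption}

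The reduction itself does not depend on this assumption.

\begin{theorem}\label{thm:main}
Given a progression instance, one can compute integers $n\le3200D^2V$ and $k\le70DR$, an integer sequence $\hat y\in\mathbb{Z}^n$ with $\|\hat y\|^2\le2n^{10}$, and a rational number $\Lambda$, such that
\begin{itemize}
\item if the instance has a solution, then $\OPT_k(\hat y)\le\Lambda$;
\item if it has none, then $\OPT_k(\hat y)\ge\Lambda+n^6/2$.
\end{itemize}
The computation takes time $\cO(n\polylog n)$.
\end{theorem}

Up to powers of $D$, the product $nk$ is the number $VR$ of candidate progressions. Combining this with Lemma~\ref{lem:csp} gives our main result.

\begin{corollary}\label{cor:seth}
Let $\alpha\in(0,1]$ and $\varepsilon>0$. Under Assumption~\ref{ass:seth}, no algorithm solves $\Seg(\alpha)$ in time $\cO((nk)^{1-\varepsilon})$. More precisely, such an algorithm would yield a $\delta>0$ such that, for every $q$, Max-$q$-SAT on $\nu$ variables can be solved in time $\cO(2^{(1-\delta)\nu})$.
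\end{corollary}

Here Max-$q$-SAT asks for the largest number of clauses of a $q$-CNF formula that can be satisfied together. The lower bound would therefore survive a refutation of SETH, as long as exhaustive search remains essentially optimal for Max-$3$-SAT. The proof only uses the cost of the returned segmentation, so computing the value $\OPT_k(y)$ is just as hard.

The squared loss is not essential. For a convex function $F$, let $d_F(x,\mu)=F(x)-F(\mu)-F'(\mu)(x-\mu)$. Define the $d_F$-cost of a segmentation of $x_1,\dots,x_n$ as $\sum_td_F(x_t,\bar x_t)$, where $\bar x_t$ is the mean of the segment containing $t$. Maximum likelihood segmentation in a one-parameter exponential family minimizes a cost of this form.

\begin{corollary}\label{cor:bregman}
Let $F$ be three times continuously differentiable near a rational point $\mu_0$, with $F''(\mu_0)>0$. Let $\alpha\in(0,1]$, $\varepsilon>0$ and $k=\lceil n^\alpha/2\rceil$. Under Assumption~\ref{ass:seth}, no algorithm finds a $k$-segmentation of minimal $d_F$-cost in time $\cO((nk)^{1-\varepsilon})$, even for rational data with $\cO(\log n)$ bits.
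\end{corollary}

This covers binomial proportions, for which $d_F$ is the binary relative entropy. It also covers Poisson counts: for $F(x)=x\ln x$ the divergence is homogeneous, so the data can be scaled to integers.

\subsection{Proof of Corollaries~\ref{cor:seth} and~\ref{cor:bregman}}

Suppose that $\Seg(\alpha)$ can be solved in time $\cO((nk)^{1-\varepsilon})$. Decreasing $\varepsilon$ if needed, assume that $\varepsilon<\alpha/(1+\alpha)$. Fix $q$, let $\gamma=(3q+2)/\alpha$, and choose an integer $P\ge4\gamma/\varepsilon$. We first solve $\CSP(P,q)$, for which we may assume that $N$ is large.

Apply Lemma~\ref{lem:csp} with $P_2=\lfloor\alpha P/(1+\alpha)\rfloor$ and $P_1=P-P_2$, and then Theorem~\ref{thm:main}. This gives $\hat y$, $\Lambda$ and
\[
n=\cO\big(N^{P/(1+\alpha)+3q+1}\big),\qquad k=\cO\big(N^{\alpha P/(1+\alpha)+q}\big).
\]

\paragraph{Padding} Let $n'=\lceil N^{P/(1+\alpha)+\gamma}\rceil$ and $k'=\lceil(n')^\alpha/2\rceil$. For large $N$ we have $n'\ge2n$ and $k'>k$, and hence $1\le k'-k\le n'-n$. Append to $\hat y$ exactly $k'-k$ non-empty constant blocks of total length $n'-n$, whose values alternate between $H$ and $-H$ for $H=(n')^6$. The result is an input of $\Seg(\alpha)$.

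Cutting just before each new block leaves $k$ segments for $\hat y$, and so achieves the cost $\OPT_k(\hat y)\le2n^{10}$. A segmentation that omits one of these cuts has a segment containing two values at distance at least $H/2$. Its cost is then at least $H^2/8>2n^{10}$. So the optimum of the padded instance equals $\OPT_k(\hat y)$.

\paragraph{Solving the constraint problem} The assumed algorithm returns a segmentation whose cost exceeds this optimum by at most $2n^{10}(n')^{-5}\le2n^5$. We evaluate that cost up to an error of $1$ in time $\cO(n')$ and compare it with $\Lambda+n^6/4$. By Theorem~\ref{thm:main}, this decides the instance. Since $(1+\alpha)(1-\varepsilon)>1$, the time $\cO(n'\polylog n')$ spent on building the data is negligible. The total time is
\[
\cO\big((n'k')^{1-\varepsilon}\big)=\cO\big(N^{(1-\varepsilon)(P+2\gamma)}\big)=\cO\big(N^{(1-\varepsilon/2)P}\big).
\]

\paragraph{Solving Max-$q$-SAT} This step is the usual grouping of variables \citep[see, e.g.,][]{Lincoln18}. Split the $\nu$ Boolean variables into $P$ groups, and view each group as one variable with $N=2^{\lceil\nu/P\rceil}$ values. Assign each clause to a set of $q$ groups that contains all its variables. For each of the $\binom Pq$ sets, guess how many of its clauses are satisfied. There are polynomially many guesses, and testing one is an instance of $\CSP(P,q)$. Repeating each test polynomially many times makes the overall error probability small. The total time is $2^{(1-\varepsilon/2)\nu}\mathrm{poly}(\nu)$. So $\delta=\varepsilon/3$ works for every $q$, which proves Corollary~\ref{cor:seth}.

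\paragraph{Other losses} Given an input $y$ of $\Seg(\alpha)$, let $x_t=\mu_0+n^{-12}y_t$. All the $x_t$ and all their segment means lie within $n^{-6}$ of $\mu_0$. On that interval, Taylor's formula gives
\[
d_F(x,\mu)=\tfrac12F''(\mu_0)(x-\mu)^2\big(1+\cO(n^{-6})\big)
\]
uniformly. The $d_F$-cost of any $\tau$ is thus $\frac12F''(\mu_0)n^{-24}C_y(\tau)(1+\cO(n^{-6}))$. For large $n$, a minimizer of the $d_F$-cost therefore solves $\Seg(\alpha)$, and Corollary~\ref{cor:bregman} follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We work with the real sequence $y$ of Section~\ref{sec:construction} and round it at the end. The bounds on $n$ and $k$ follow from their definitions and from $D\ge2$.

A \emph{unit} is a segment $(t-1,t]$ such that $t-1$ and $t$ belong to the same zone. Any other segment is \emph{short} if its length is at most $L/2$, and \emph{long} otherwise. A \emph{run} of a segmentation is a maximal sequence of consecutive units. A segmentation is \emph{canonical} if it has the form
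\[
0\xrightarrow{\ \text{long}\ }e\xrightarrow{\ \text{run}\ }t_0\xrightarrow{\ \text{long}\ }t_1\xrightarrow{\ \text{long}\ }\cdots\xrightarrow{\ \text{long}\ }t_D\xrightarrow{\ \text{run}\ }f\xrightarrow{\ \text{long}\ }n,
\]
where $e$ and $t_0$ are an entry and an exit of $\Omega_1$, and $t_D$ and $f$ are an entry and an exit of $\Omega_2$. We rely on two lemmas, proved in Appendix~\ref{app:structure}.

\begin{lemma}\label{lem:segments}
\emph{(a)} A run from $s$ to $t$ has total reduced cost $\psi(t)-\psi(s)$.
\emph{(b)} A short segment has reduced cost at least $L^3/5$.
\emph{(c)} A long segment $(s,t]$ of length $\ell$ satisfies $\rho(s,t)\ge\varphi(\ell)+\ell(Z_s+Z_t)\ge0$.
\end{lemma}

\begin{lemma}\label{lem:rigid}
Every segmentation with $\rho(\tau)<1-4B$ is canonical.
\end{lemma}

A canonical segmentation has $D+2$ long segments. It thus has $k$ segments in total if and only if
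\begin{equation}\label{eq:count}
(t_0-e)+(f-t_D)=2K+8 .
\end{equation}
Since $Z$ vanishes at $0$, $e$, $f$ and $n$, its first and last segments have reduced costs $\varphi(e)$ and $\varphi(n-f)$. By Lemma~\ref{lem:segments}(a), these cancel against the same terms in $\psi(e)$ and $\psi(f)$, which leaves
\begin{equation}\label{eq:canon}
\rho(\tau)=-4B-D\varphi\big(L+8r(e)\big)+\sum_{i=1}^D\rho(t_{i-1},t_i).
\end{equation}

\paragraph{From a solution to a cheap segmentation} Let $(v,r)$ be a solution, and put $t_i=(i+1)L+8(v+ir)\in T_i$. Let $f$ be the first integer after $t_D$ that is congruent to $(D+1)L+4$ modulo $K$. Then $0<f-t_D<K$. Since $8V+K\le W$, the point $f$ lies in $\Omega_2$ and is an exit.

Define $e$ by \eqref{eq:count}. Then $0<t_0-e<2K+8\le W$, so $e\in\Omega_1$. Modulo $K$,
\[
e\equiv f-(t_D-t_0)-8\equiv(D+1)L+4-DL-8Dr-8=L-4-8Dr .
\]
So $e$ is an entry with $r(e)=r$, and we have built a canonical $k$-segmentation. All $Z_{t_i}$ vanish, so $\rho(t_{i-1},t_i)=\varphi(L+8r)$ for each $i$. By \eqref{eq:canon}, $\rho(\tau)=-4B$.

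\paragraph{From a cheap segmentation to a solution} Let $\tau$ be a $k$-segmentation with $\rho(\tau)<1-4B$. It is canonical by Lemma~\ref{lem:rigid}. Write $r=r(e)$, $\bar\ell=L+8r$ and $\ell_i=t_i-t_{i-1}$. Equation~\eqref{eq:canon} and Lemma~\ref{lem:segments}(c) give
\begin{equation}\label{eq:key}
\sum_{i=1}^D\varphi(\ell_i)-D\varphi(\bar\ell)+L\sum_{i=1}^{D-1}Z_{t_i}<1 .
\end{equation}
By \eqref{eq:count} and the congruences that define $e$ and $f$,
\[
t_D-t_0=f-e-2K-8\equiv D\bar\ell\pmod K .
\]
Suppose that $t_D-t_0\ne D\bar\ell$. The average of the $\ell_i$ then differs from $\bar\ell$ by at least $K/D=32R$, and hence from $L$ by at least $24R$. Jensen's inequality and \eqref{eq:phi} give $\sum_i\varphi(\ell_i)\ge384DLR^2$, whereas $D\varphi(\bar\ell)\le86DLR^2$. This contradicts \eqref{eq:key}.

Therefore $\sum_i\ell_i=D\bar\ell$. Expanding $\varphi$ around $\bar\ell$, the linear terms cancel and
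\[
\sum_{i=1}^D\varphi(\ell_i)-D\varphi(\bar\ell)=\frac13\sum_{i=1}^D(\ell_i-\bar\ell)^2(\ell_i+2\bar\ell).
\]
The lengths are integers, so \eqref{eq:key} forces $\ell_i=\bar\ell$ for all $i$. Writing $t_0=L+8v$, we obtain $t_i=(i+1)L+8(v+ir)$. As $t_0\in T_0$ and $t_D\in T_D$, we have $v\in A_0$ and $v+Dr\in A_D$. In particular, $0\le v+ir<V$ for all $i$.

For $0<i<D$, it follows that $t_i$ lies outside the zones and outside every $T_j$ with $j\ne i$. Hence $Z_{t_i}=1$ unless $t_i\in T_i$. Inequality \eqref{eq:key} excludes $Z_{t_i}=1$, so $v+ir\in A_i$, and $(v,r)$ is a solution.

\paragraph{Rounding} Let $\Gamma=\|y\|^2+\kappa-4B$. By Proposition~\ref{prop:reduced}, we have shown that $\OPT_k(y)\le\Gamma$ if there is a solution, and that $\OPT_k(y)\ge\Gamma+1$ otherwise.

By \eqref{eq:Z} and $L\le n/4$, we have $|y_t|\le2n+L^{3/2}\le n^{3/2}$, so $\|y\|\le n^2$. In time $\cO(n\polylog n)$, compute integers $\hat y_t$ with $|\hat y_t-n^3y_t|\le1$. Then $\|n^{-3}\hat y-y\|\le n^{-5/2}$. Since $n\ge25600$, every orthogonal projection $\Pi$ satisfies
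\[
\Big|\,n^{-6}\|\Pi\hat y\|^2-\|\Pi y\|^2\Big|\le n^{-5/2}\big(2n^2+n^{-5/2}\big)\le0.02 .
\]
The cost of a fixed segmentation is the squared norm of an orthogonal projection of the data, so $|n^{-6}\OPT_k(\hat y)-\OPT_k(y)|\le0.02$. Taking $\Pi$ to be the identity shows that $\|\hat y\|^2\le2n^{10}$, and that
\[
\Lambda:=\|\hat y\|^2+n^6\big(\kappa-4B+\tfrac14\big)
\]
satisfies $|n^{-6}\Lambda-\Gamma-\frac14|\le0.02$. Both claims of the theorem follow. \qed

\section{A Matching Algorithm}\label{sec:algo}

It remains to see that the lower bound cannot be raised towards the $kn^2$ of Bellman's algorithm.

\begin{theorem}\label{thm:upper}
For all $y\in\mathbb{R}^n$ and $k\le n$, an optimal $k$-segmentation can be computed deterministically with $\cO(nk\log^2n)$ arithmetic operations and comparisons. With words of $\cO(\log n)$ bits, $\Seg(\alpha)$ can be solved in time $\cO(nk\log^2n)$.
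\end{theorem}

Let $G_0(0)=0$ and $G_0(t)=+\infty$ for $t>0$. Bellman's recursion reads
\[
G_j(t)=\min_{s<t}\left\{G_{j-1}(s)-\frac{(S_t-S_s)^2}{t-s}\right\},\qquad\OPT_k(y)=\|y\|^2+G_k(n).
\]
We evaluate it by blocks, using the following lemma. Its proof, in Appendix~\ref{app:block}, combines the functional representation of \citet{Rigaill15} with standard geometric tools: lower envelopes \citep{Sharir95} and a kinetic sweep \citep{Basch99}.

\begin{lemma}\label{lem:block}
Let $\mathcal{S},\mathcal{T}\subseteq\{0,\dots,n\}$ be non-empty sets of size at most $m$ with $\max\mathcal{S}<\min\mathcal{T}$. Given the prefix sums and real numbers $(c_s)_{s\in\mathcal{S}}$, one can find, for all $t\in\mathcal{T}$, a minimizer over $s\in\mathcal{S}$ of $c_s-(S_t-S_s)^2/(t-s)$ in $\cO(m\log(2m))$ operations in total. The data are accessed only through the signs of polynomials from a fixed finite family, with integer coefficients.
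\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
To compute $G_j$, split $\{0,\dots,n\}$ into two halves. Apply Lemma~\ref{lem:block} with $c_s=G_{j-1}(s)$, taking for $\mathcal{S}$ the points of the left half where this is finite (if any), and for $\mathcal{T}$ the right half. Treat the pairs $s<t$ within each half recursively. This takes $\cO(n\log^2n)$ operations for each $j$, and backtracking gives an optimal segmentation.

For integer data, round each value $G_j(t)$ down to a multiple of $n^{-7}$ once it is computed. All numbers then have $\cO(\log n)$ bits, so each sign test takes constant time. The backtracked segmentation has cost at most $\OPT_k(y)+kn^{-7}\le\OPT_k(y)+n^{-6}$. A non-zero cost is at least $1/2$ for integer data, so this segmentation solves $\Seg(\alpha)$.
\end{proof}

The factor $k$ in this bound comes only from the $k$ layers of the recursion, which keep track of the number of segments used. Corollary~\ref{cor:seth} says that, under SETH, no method can avoid paying for this count.

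\section{Conclusion}

Under SETH, least-squares segmentation with $k=\Theta(n^\alpha)$ pieces has time complexity $n^{1+\alpha\pm o(1)}$ for every $\alpha\in(0,1]$. The hardness needs neither a high dimension nor weights nor an irregular design. The cuts of a linear trend are naturally equally spaced, and the constraint on their number lets distant parts of the series interact.

Our instances use integers of polynomial size and a polynomially small relative gap. They say nothing about estimators that are only required to be statistically accurate. We leave open whether the $nk$ barrier can be broken for binary sequences, or for a bounded signal observed in noise of constant variance. We also do not know the right exponent for polynomial pieces of positive degree.

\appendix

\section{Proof of Lemma~\ref{lem:csp}}\label{app:csp}

By Bertrand's postulate there are distinct primes $p_1,\dots,p_P$ in $[N,2^PN]$, and a sieve finds them. Let $b_c=0$ for $c\le P_1$ and $b_c=1$ for $c>P_1$. Set
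\[
U=\prod_{c\le P_1}p_c,\qquad R=\prod_{c>P_1}p_c,\qquad D=\Big(\max_cp_c\Big)^q,\qquad V=U+DR .
\]
These numbers have the announced sizes. To a pair of integers $(v,r)$ we associate the residues $x_c=(v+b_cr)\bmod p_c$ for $c=1,\dots,P$.

Let $Q$ be a set of $q$ variables. By the Chinese remainder theorem, there is an integer $i(Q)$ with $0\le i(Q)<\prod_{c\in Q}p_c\le D$ and $i(Q)\equiv b_c\pmod{p_c}$ for all $c\in Q$. Thus
\begin{equation}\label{eq:crt}
v+i(Q)\,r\equiv x_c\pmod{p_c}\qquad\text{for all }c\in Q .
\end{equation}
Say that an integer $a$ \emph{passes} $Q$ if the residues $(a\bmod p_c)_{c\in Q}$ are all smaller than $N$ and form an allowed joint value for $Q$. Let $A_i$ consist of the $a\in\{0,\dots,V-1\}$ that pass every $Q$ with $i(Q)=i$. These sets are built in time $\cO(DV)$.

If $(v,r)$ is a solution, then \eqref{eq:crt} shows that all $x_c$ are smaller than $N$ and satisfy every constraint. Conversely, take a satisfying assignment $(x_c)$. By the Chinese remainder theorem, choose $0\le v<U$ with $v\equiv x_c\pmod{p_c}$ for $c\le P_1$. Then choose $0\le r<R$ with $r\equiv x_c-v\pmod{p_c}$ for $c>P_1$. For $0\le i\le D$, the term $v+ir$ lies in $\{0,\dots,V-1\}$, and it belongs to $A_i$ by \eqref{eq:crt}. \qed

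\section{Proof of Proposition~\ref{prop:reduced}}\label{app:reduced}

The prefix sums are $S_t=t^2+Z_t$. With $\ell=t-s$, this gives
\[
\frac{(S_t-S_s)^2}{\ell}=\ell(t+s)^2+2(t+s)(Z_t-Z_s)+\frac{(Z_t-Z_s)^2}{\ell}.
\]
The first two terms can be rewritten as
\[
\ell(t+s)^2=\tfrac43(t^3-s^3)-\tfrac13\ell^3,\qquad 2(t+s)(Z_t-Z_s)=4(tZ_t-sZ_s)-2\ell(Z_s+Z_t).
\]
Since $\frac13\ell^3=\varphi(\ell)+L^2\ell-\frac23L^3$, we obtain
\[
C(s,t)=\sum_{i=s+1}^ty_i^2-\tfrac43(t^3-s^3)-4(tZ_t-sZ_s)+L^2\ell-\tfrac23L^3+\rho(s,t).
\]
Summing over the $k$ segments, the differences telescope, and the claim follows from $Z_n=0$. \qed

\section{Elements of the Analysis of the Perturbed Ramp}\label{app:structure}

\subsection{Proof of Lemma~\ref{lem:segments}}

\paragraph{Runs} A unit has one odd endpoint $t$, and $Z$ vanishes at its other endpoint. By \eqref{eq:rho} and the definition of $Z_t$, its reduced cost is $\varphi(1)+2Z_t-Z_t^2=w_t$. Now $w_t=\psi(t)-\psi(t-1)=\psi(t+1)-\psi(t)$. So the reduced cost of every unit is the increment of $\psi$ along it, and (a) follows by summation.

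\paragraph{Short segments} By \eqref{eq:rho} and \eqref{eq:Z}, every segment satisfies $\rho(s,t)\ge\varphi(\ell)-0.7L^3/\ell$. Recall that $\varphi$ decreases on $[0,L]$ and that $L\ge6400$. There are three cases.
\begin{itemize}
\item If $\ell=1$, neither endpoint is an odd point of a zone, because zones end at even points and the segment is not a unit. So $Z_s,Z_t\in\{0,1\}$, and $\rho(s,t)\ge\varphi(1)-1\ge L^3/5$.
\item If $2\le\ell\le L/10$, then $\rho(s,t)\ge\varphi(L/10)-0.35L^3=0.217L^3$.
\item If $L/10<\ell\le L/2$, then $\rho(s,t)\ge\varphi(L/2)-7L^2=\frac5{24}L^3-7L^2\ge L^3/5$.
\end{itemize}

\paragraph{Long segments} By \eqref{eq:Z}, $(Z_t-Z_s)^2\le L^{3/2}(Z_s+Z_t)$. For $\ell>L/2$ we have $L^{3/2}\le\ell^2$. The last term of \eqref{eq:rho} is therefore at most $\ell(Z_s+Z_t)$ in absolute value, which gives (c). \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}

Let $\tau$ satisfy $\rho(\tau)<1-4B=1-64LW^2$. By Lemma~\ref{lem:segments}(a) and \eqref{eq:psi}, each run has reduced cost at least $-36LW^2\ge-L^3/40$.

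\paragraph{First step: there is no short segment} Two successive runs in the same zone are separated by at least one segment that is not a unit. That segment has length at most $2W\le L/2$, so it is short. If $\tau$ has $j$ short segments, it therefore has at most $j+2$ runs. For $j\ge1$, Lemma~\ref{lem:segments} would give
\[
\rho(\tau)\ge\frac{jL^3}5-\frac{(j+2)L^3}{40}>0,
\]
a contradiction. So $j=0$, and each zone contains at most one run.

\paragraph{Second step: each zone has a run from an entry to an exit} Long segments have non-negative reduced cost. With at most one run we would have $\rho(\tau)\ge-36LW^2$, so there is one run in each zone.

The start $s$ of a run contributes $-\psi(s)$ to $\rho(\tau)$, and its end $t$ contributes $\psi(t)$. By \eqref{eq:psi}, each of these four contributions is at least $-18LW^2$. Recall that $\psi$ is positive at entries and negative at exits. So a start that is not an entry, or an end that is not an exit, contributes at least $-9LW^2$. In that case $\rho(\tau)\ge-63LW^2$, which is again a contradiction. We denote the runs by $e\to t_0$ in $\Omega_1$ and $t_D\to f$ in $\Omega_2$.

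\paragraph{Third step: counting the long segments} The two runs contribute at least $-72LW^2$, so the long segments contribute at most $9LW^2$ in total. By Lemma~\ref{lem:segments}(c) and \eqref{eq:phi}, the length $\ell$ of each one satisfies $\frac23L(\ell-L)^2\le9LW^2$. Hence $|\ell-L|<4W$.

The long segments tile the three intervals $(0,e]$, $(t_0,t_D]$ and $(f,n]$. The lengths of these intervals are within $W$ of $L$, $DL$ and $L$ respectively. For $1\le j\le D$, the choice $L=20DW$ ensures that
\[
(j-1)(L+4W)<jL-W\qquad\text{and}\qquad(j+1)(L-4W)>jL+W .
\]
So an interval whose length is within $W$ of $jL$ is tiled by exactly $j$ long segments. The three intervals thus contain $1$, $D$ and $1$ segments, and $\tau$ is canonical. \qed

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

Let $I=[\min_iy_i-1,\max_iy_i+1]$, computed once for all calls. This interval contains every segment mean. For $s\in\mathcal{S}$, define $\pi_s(\theta)=c_s-s\theta^2+2S_s\theta$. For $t>s$,
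\[
c_s-\frac{(S_t-S_s)^2}{t-s}=\min_{\theta\in I}\big\{\pi_s(\theta)+t\theta^2-2S_t\theta\big\}.
\]

\paragraph{The envelope} Two of the parabolas $\pi_s$ agree at no more than two points. Their lower envelope $E=\min_s\pi_s$ on $I$ therefore has at most $2m-1$ pieces, and recursive merging computes it in $\cO(m\log(2m))$ operations \citep{Sharir95}. Let $J_1,J_2,\dots$ be these pieces from left to right, taken as closed intervals with non-empty interior. Set
\[
g_i(t,z)=\min_{\theta\in J_i}\big\{E(\theta)+t\theta^2-2z\theta\big\}.
\]
It suffices to find, for each $t\in\mathcal{T}$, a piece that minimizes $g_i(t,S_t)$. The index $s$ of its parabola is then a minimizer for the lemma.

Let $i<j$ and $z<z'$. Then
\[
g_i(t,z')-g_i(t,z)\ge-2(z'-z)\max J_i\ge-2(z'-z)\min J_j\ge g_j(t,z')-g_j(t,z).
\]
So the continuous function $z\mapsto g_i(t,z)-g_j(t,z)$ is non-decreasing. It tends to $\pm\infty$ as $z\to\pm\infty$, because $\max J_i<\max J_j$ and $\min J_i<\min J_j$. Let $z_{ij}(t)$ be its largest zero, so that
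\[
g_i(t,z)\le g_j(t,z)\iff z\le z_{ij}(t).
\]

\paragraph{Hidden pieces} For $h<i<j$, say that $i$ is \emph{hidden} by $(h,j)$ at time $t$ if $z_{hi}(t)\ge z_{ij}(t)$. Equivalently, no $z$ satisfies both $g_i(t,z)<g_h(t,z)$ and $g_i(t,z)\le g_j(t,z)$. In that case $i$ is not the leftmost minimizing piece at time $t$, for any $z$.

We claim that if $i$ is not hidden by $(h,j)$ at time $t$, then it is not hidden by them at any time $t'>t$. Let $z$ satisfy the two inequalities above, let $\theta^\star$ attain $g_i(t,z)$, and put $z'=z+(t'-t)\theta^\star$. Replacing $(t,z)$ by $(t',z')$ adds
\[
(t'-t)\big((\theta-\theta^\star)^2-(\theta^\star)^2\big)
\]
to the function being minimized. This changes $g_i$ by exactly $-(t'-t)(\theta^\star)^2$, and changes $g_h$ and $g_j$ by at least that amount. Both inequalities thus hold at $(t',z')$, which proves the claim.

\paragraph{The sweep} Store the pieces, in order, in a balanced search tree with links between neighbors. Process the times $t\in\mathcal{T}$ in decreasing order. At time $t$, repeatedly delete a piece that is hidden by its two current neighbors, until there is none. By the claim, a deleted piece is also hidden at all smaller times. So the leftmost minimizing piece for the current time is always still stored.

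After the deletions, the values $z_{ij}(t)$ for consecutive stored pieces $i,j$ are increasing. Binary search finds the first stored piece $i$ such that $S_t\le z_{ij}(t)$, where $j$ is its successor. If there is none, take the last piece. Along the stored pieces, $g_i(t,S_t)$ decreases up to this piece and does not decrease after it. This piece is therefore a minimizer.

To find the deletions efficiently, we proceed as follows whenever three pieces become consecutive, including at the start. We search for the largest $t\in\mathcal{T}$, not exceeding the current time, at which the middle piece is hidden by the other two. The claim allows us to use binary search. If such a time exists, we schedule the triple for it, and we ignore the triple if it is no longer consecutive by then. Each deletion creates at most two triples, so there are $\cO(m)$ triples overall. The sweep thus takes $\cO(m\log(2m))$ operations.

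\paragraph{The tests} An endpoint of a piece is an endpoint of $I$ or a specified root of some $\pi_s-\pi_{s'}$, and we store it by this description. Each comparison above, including those made while building the envelope, is then one of finitely many first-order formulas over the reals. Its arguments are a bounded number of values among the $s$, $t$, $c_s$, $S_s$, $S_t$ and the endpoints of $I$. By quantifier elimination \citep{Tarski51}, each such formula is equivalent to a fixed Boolean combination of sign conditions on polynomials with integer coefficients. \qed

\end{document}
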